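# The Infinite-Depth Limit of Multi-layered Gaussian Priors with the Exponential Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multi-layered Gaussian priors of Emzir, Lasanen, Purisha, Roininen and Särkkä on the torus of dimension $d\le 3$. Each layer solves a second-order Matérn equation whose inverse length-scale is the exponential of the previous layer, and all layers have the same noise amplitude. For every amplitude, and without truncation, we prove that the chain of layers has a unique invariant law on the continuous functions. The prior with $J$ hyperprior layers converges to it exponentially fast in the bounded-Lipschitz metric of $L^2$, but no faster than $2^{-J}$. Under the limit, the norm of the field exceeds $t$ with probability of exact order $2^{-\log^* t}$, where $\log^*$ is the iterated logarithm. For finitely many linear measurements with Gaussian noise the posteriors also converge exponentially fast. So do the posterior means, provided that the measurements do not all annihilate constants.

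## 1. Introduction

In a Bayesian inverse problem the prior decides which features of the unknown survive the reconstruction [1]. Matérn fields are a common choice, because they solve stochastic partial differential equations (SPDEs) [2]. Their length-scale, however, is the same everywhere. Roininen et al. [3] made it a random field, and Emzir et al. [4] iterated this construction. With the link $\kappa=e^u$ used in the algorithm of [4], and a common amplitude $\beta>0$, the model on the torus $\mathbb T^d$, $d\le3$, is

$$
(e^{2u_{i-1}}-\Delta)u_i=\sqrt\beta\,e^{\nu u_{i-1}}w_i,\qquad \nu=2-\frac d2,\qquad i=0,\dots,J. \tag{1}
$$

Here the $w_i$ are independent white noises and $u_{-1}=\ln\kappa_0$ is a constant. The prior $\mu_J$ is the law of $u_J$. In [4] the Galerkin approximation is shown to converge for fixed $J$, and a second hyperprior layer is found to improve reconstructions numerically. This raises the question of what happens as more layers are added.

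For other deep Gaussian processes this question has been studied as one of ergodicity. Compositions of Gaussian fields can degenerate with depth [5, 6], and Kozdoba and Mannor [7] found the sharp threshold between collapse and convergence on finite sets of points. Dunlop et al. [6] proved ergodicity in total variation for a finite-dimensional model. They also proved ergodicity on function space when the previous layer only adds a bounded multiplication operator to a fixed precision. Later work on layered length-scales concerns a fixed depth, and often truncates the link or the hidden layers [8, 9, 10]. We know of no published proof that the laws $\mu_J$ converge, or even that they are tight.

There are two obstacles. First, the previous layer multiplies the noise in (1). The transition laws from two different constants are already mutually singular, by the Feldman–Hájek theorem, so the usual minorization argument is not available.

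Second, the layers can be extremely large. If one layer is close to a constant $-t$, the next is close to a constant of size $e^{dt/2}$ with a random sign. A run of negative signs therefore builds a tower of exponentials. Accordingly, the tightness argument of [4] takes one more logarithm for each layer, and gives nothing as $J\to\infty$.

Our main result, Theorem 4.4, is that the limit exists for all $d\le3$ and all $\beta>0$. There is a law $\pi$, independent of $\kappa_0$, and there is $\theta<1$, such that

$$
c\,2^{-J}\le \mathsf d(\mu_J,\pi)\le C\theta^J,\qquad \pi(\|u\|_\infty>t)\asymp 2^{-\log^*t},
$$

where $\mathsf d$ is the bounded-Lipschitz metric of $L^2$. The effective depth at accuracy $\varepsilon$ is thus of exact order $\ln(1/\varepsilon)$. The order of the tail depends on neither $d$ nor $\beta$, and no fixed number of logarithms makes the norm integrable.

The main step is to prove that, uniformly in the depth, a layer is unlikely to have both a large oscillation and a large exponential moment. The reason differs with the dimension:

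- For $d=1$, large variances are caused by narrow spikes of the previous layer, and spikes reproduce at a subcritical rate.
- For $d=2$, we use scale invariance and count irregular squares at all scales.
- For $d=3$, the previous layer can amplify only one Gaussian mode.

We then couple two chains by shifting finitely many modes of the noise. This idea comes from the theory of randomly forced PDEs [11, 12], and asymptotic coupling was applied to singular transition laws in [13]. Here the coupling must also survive the towers. The estimate for $d=3$ uses Hedberg's maximal function argument [14].

Section 2 contains the estimates for a single layer and Section 3 proves recurrence. Section 4 gives the convergence analysis, Section 5 applies it to Bayesian inversion, and Section 6 concludes.

### 1.1. Notation

The torus has volume one and $\mathcal C=C(\mathbb T^d)$. We write $\|\cdot\|_p$ for the $L^p$ norm and $[\cdot]_a$ for the Hölder seminorm. The mean of $u$ is $\bar u$, its average over $Q$ is $\langle u\rangle_Q$, and $\operatorname{osc}u=\max u-\min u$.

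The number of applications of $\ln$ needed to bring $t$ to at most $1$ is $\log^*t$. The distance $\mathsf d(\mu,\mu')$ is the supremum of $|\mu f-\mu'f|$ over all $f$ with $|f|\le1$ that are $1$-Lipschitz for $\|\cdot\|_2$. A random variable $Z$ is *$a$-subgaussian* if $\mathbb P(|Z|>at)\le2e^{-t^2}$ for all $t>0$.

The constants $C,c>0$ and $\theta\in(0,1)$ may change from line to line. Unless otherwise stated, they depend only on $d$ and $\beta$. We use standard elliptic estimates [15] and Gaussian inequalities [16].

## 2. One-step estimates

Fix $u\in\mathcal C$ and put

$$
\kappa=e^u,\qquad G=G_u=(\kappa^2-\Delta)^{-1},\qquad \mathcal E(z)=\|\nabla z\|_2^2+\|\kappa z\|_2^2 .
$$

The kernel $G(x,y)$ is symmetric and positive, it decreases when $\kappa$ increases, and $\int G(x,y)\kappa^2(y)\,dy=1$. The function $\tau=\tau_u=G1$ satisfies

$$
(\max\kappa)^{-2}\le\tau\le(\min\kappa)^{-2},\qquad \int\kappa^2\tau=1,\qquad \bar\tau=\mathcal E(\tau)=\sup_z\frac{\bar z^2}{\mathcal E(z)}. \tag{2}
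$$

The layer that follows $u$ is $h=A_uw$, where $A_u=\sqrt\beta\,G\kappa^\nu$ and $w$ is white noise. We denote its law by $P(u,\cdot)$ and the variance of $h(x)$ by $v(x)$. Thus $\mu_J=P^{J+1}(\ln\kappa_0,\cdot)$.

For a linear functional $l$ we have $\operatorname{Var}l(h)=\sup_{\|f\|_2\le1}l(A_uf)^2$. The theorems of Kolmogorov and Fernique therefore give, on the torus or on a square of fixed size,

$$
[A_uf]_{1/4}\le a\|f\|_2\ \text{ for all }f\quad\Longrightarrow\quad [h]_{1/5}\text{ is }Ca\text{-subgaussian}. \tag{3}
$$

We measure a layer by the quantities

$$
M(u)=\ln\|e^{|u|}\|_{60},\qquad X(u)=\min\{\operatorname{osc}u,\,M(u)\},\qquad V(u)=1+X(u)+\|u-\bar u\|_2^2 .
$$

Jensen's inequality gives $\|u\|_1\le M(u)$ and $\|u\|_2\le1+M(u)$. Hence

$$
M(u)\le|\bar u|+X(u),\qquad V\le C(1+X)^2. \tag{4}
$$

**Lemma 2.1.** *Let $\kappa=K\gamma$, where $0<K\le1$, $\|\gamma\|_{60}\le\Lambda$ and $\|\gamma\|_2\ge1/\Lambda$. Then*

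$$
K^2|\overline{Gf}|+[Gf]_{1/4}\le C\Lambda^6\|f\|_{7/4},\qquad K^{d/2}|\overline{A_uf}|+K^{-\nu}[A_uf]_{1/4}\le C\Lambda^8\|f\|_2 .
$$

*Proof.* Let $z=Gf$. We have $|\bar z|/\Lambda\le\|\gamma z\|_2+\|\gamma\|_3\|z-\bar z\|_6$. Sobolev's inequality then gives $\|z\|_6^2\le C\Lambda^4K^{-2}\mathcal E(z)$. Since $\mathcal E(z)=\int fz\le\|f\|_{7/4}\|z\|_6$, we obtain $K^2\|z\|_6\le C\Lambda^4\|f\|_{7/4}$. It follows that

$$
\|\Delta z\|_{7/4}\le\|f\|_{7/4}+K^2\|\gamma\|_6^2\|z\|_6\le C\Lambda^6\|f\|_{7/4}.
$$

The first estimate follows from the embedding $W^{2,7/4}\subset C^{1/4}$. The second follows from the first, because $\|\kappa^\nu f\|_{7/4}\le K^\nu\|\gamma^\nu\|_{14}\|f\|_2$. ∎

**Lemma 2.2.** *Let $h$ have law $P(u,\cdot)$.*

(i) *The norm $\|h\|_{C^{1/5}}$ is $Ce^{8M(u)}$-subgaussian.*

(ii) *If $\bar u\le0$, then $\operatorname{osc}h$ is $Ce^{\nu\bar u+8\operatorname{osc}u}$-subgaussian.*

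(iii) *If $\bar u\ge0$, then $v\le Ce^{C\operatorname{osc}u}$.*

(iv) *We have $|\ln(\beta^{-1}\operatorname{Var}\bar h)+d\bar u|\le7\operatorname{osc}u$.*

*Proof.* Parts (i) and (ii) follow from (3) and Lemma 2.1, with $K=1$ and $K=e^{\bar u}$ respectively.

Suppose that $K\ge1$ and $\|u-\ln K\|_\infty\le R$. Let $\Gamma$ be the kernel of $(K^2e^{-2R}-\Delta)^{-1}$. Monotonicity and Parseval's identity give

$$
G(x,y)\le\Gamma(x-y),\qquad\|\Gamma\|_1=e^{2R}K^{-2},\qquad\|\Gamma\|_2\le Ce^{2R}K^{-\nu}. \tag{5}
$$

This proves (iii). Part (iv) follows from (2) and $\operatorname{Var}\bar h=\beta\int\tau^2\kappa^{2\nu}$. ∎

The constant in the next lemma depends on the two states only through $X$. This is what lets the coupling pass through a tower. Set $a(u)=1+\frac1{64}$ if $\bar u\le0$, and $a(u)=1-\frac1{256}$ otherwise.

**Lemma 2.3.** *Let $\|u-\tilde u\|_{30}\le\delta\le1$ with $\delta>0$, and let $Y=1+X(u)+X(\tilde u)$. There is a coupling $(h,\tilde h)$ of $P(u,\cdot)$ and $P(\tilde u,\cdot)$ such that*

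$$
\mathbb E\min\{1,\ \delta^{-a(u)}\|h-\tilde h\|_{30}\}\le e^{CY}\delta^{1/256}.
$$

*Proof.* If $X$ equals the oscillation for both functions, put $K=e^{\bar u}$. Otherwise both means are at most $Y$ in absolute value, and we put $K=1$. One of the following then holds:

- (I) $K\le1$, and $M(u-\ln K)$ and $M(\tilde u-\ln K)$ are at most $2Y$.
- (II) $K=e^{\bar u}>1$, and $\|u-\ln K\|_\infty$ and $\|\tilde u-\ln K\|_\infty$ are at most $Y$.

With $\tilde\kappa=e^{\tilde u}$, the resolvent identity reads

$$
D:=A_u-A_{\tilde u}=G_u\big[\sqrt\beta(\kappa^\nu-\tilde\kappa^\nu)+(\tilde\kappa^2-\kappa^2)A_{\tilde u}\big]. \tag{6}
$$

*Case (I).* Hölder's inequality gives $\|\kappa^s-\tilde\kappa^s\|_{15}\le e^{CY}K^s\delta$ for $s=\nu,2$. Lemma 2.1 gives $\|A_{\tilde u}f\|_\infty\le e^{CY}K^{-d/2}\|f\|_2$. Applying Lemma 2.1 to (6), we get

$$
K^{d/2}\|Df\|_\infty+K^{-\nu}[Df]_{1/4}\le e^{CY}\delta\|f\|_2. \tag{7}
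$$

Let $\Pi$ be the Fejér operator of order $n=\lceil\delta^{-1/8}\rceil$. It has rank at most $Cn^3$ and does not increase the supremum norm. It also satisfies $\|\Delta\Pi z\|_\infty\le Cn^2[z]_{1/4}$ and $\|z-\Pi z\|_\infty\le Cn^{-1/4}[z]_{1/4}$. Define

$$
S=\beta^{-1/2}(\tilde\kappa^{d/2}-\tilde\kappa^{-\nu}\Delta)\Pi D,\qquad\text{so that}\qquad A_{\tilde u}S=\Pi D .
$$

The powers of $K$ cancel by (7), so the operator norm of $S$ on $L^2$ is at most $e^{CY}n^2\delta$. Its Hilbert–Schmidt norm is therefore at most $e^{CY}\delta^{1/2}$.

The map $w\mapsto w+Sw$ acts on a finite-dimensional subspace. By Pinsker's inequality and the formula for the relative entropy of Gaussian vectors, it changes the law of $w$ by at most $C\|S\|_{HS}$ in total variation. Hence there is a white noise $\tilde w$ that equals $w+Sw$ outside an event of probability $e^{CY}\delta^{1/2}$. Outside that event,

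$$
A_uw-A_{\tilde u}\tilde w=(I-\Pi)Dw .
$$

By (7), the Gaussian field on the right has pointwise standard deviation at most $e^{CY}\delta^{1+1/32}$. The claim follows for either value of $a(u)$.

*Case (II).* We use the same noise for $h$ and $\tilde h$, and apply (5) to the two terms of $Dw$ in (6). The first is Gaussian, with variance at most $e^{CY}K^{2\nu}\,\Gamma^2*|u-\tilde u|^2$. By Young's inequality, this variance has $L^{15}$ norm at most $e^{CY}\delta^2$. The second term has $L^{30}$ norm at most $e^{CY}\|(u-\tilde u)\tilde h\|_{30}$, and $\tilde h$ has variance at most $e^{CY}$. Therefore $\mathbb E\|h-\tilde h\|_{30}\le e^{CY}\delta$. This suffices, because $a(u)=1-\frac1{256}$. ∎

**Remark 1.** On a bounded subset of $\mathcal C$, the proof of (7) applies with $K=1$. It shows that $\mathbb E\|A_uw-A_{\tilde u}w\|_\infty\to0$ as $\tilde u\to u$. Thus $P$ is a Feller kernel on $\mathcal C$.

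## 3. Recurrence analysis

**Lemma 3.1.** *Let $d\le3$ and $\beta>0$. There is a Borel function $W:\mathcal C\to[1,\infty)$, bounded on bounded sets, such that*

$$
PW\le\tfrac12W+C,\qquad P^3V\le CW .
$$

*For $d=3$ one can take $W\equiv1$.*

By Lemma 2.2(i), the functions $V$, $PV$ and $P^2V$ are bounded on bounded sets. Lemma 3.1 therefore implies that

$$
\sup_{n\ge0}P^nW\le CW,\qquad \sup_{n\ge0}P^nV\ \text{ is bounded on bounded subsets of }\mathcal C. \tag{8}
$$

We prove the lemma separately in each dimension.

### 3.1. Dimension one

Let $r(x)=G(x,x)=\sup_z z(x)^2/\mathcal E(z)$. The function $g=G(\cdot,y)$ solves $g''=\kappa^2g-\delta_y$, and $\int\kappa^2g=1$. So $g$ is convex away from $y$, and

$$
G(x,y)\le\min\{r(x),r(y)\},\qquad|g'|\le1,\qquad\int_{\{g<t\}}g'^2\le t. \tag{9}
$$

The last bound comes from testing the equation with $\min\{g,t\}$. Define the spike set and the Lyapunov function by

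$$
\Sigma=\Sigma(u)=\{x:\kappa(x)r(x)>15\},\qquad W(u)=1+\int_\Sigma\kappa^3 .
$$

*Step 1: a spike requires a large increment of the noise.* Let $x\in\Sigma(h)$ and $h(x)\ge1$. Let $I$ be either of the intervals of length $e^{-h(x)}$ with endpoint $x$. If $h\ge h(x)-1$ on $I$, then every $z$ satisfies

$$
z(x)^2\le\frac2{|I|}\int_Iz^2+2|I|\int_Iz'^2\le2e^{2-h(x)}\int(z'^2+e^{2h}z^2).
$$

Since $2e^2<15$, this contradicts $x\in\Sigma(h)$. So $h$ reaches the level $h(x)-1$ on both sides of $x$ within distance $e^{-h(x)}$.

The field $h$ is $C^1$, and it is nonnegative between the two nearest such points. The mean value theorem gives points $x_1<x<x_2$ between them with $h'(x_1)\ge e^{h(x)}$ and $h'(x_2)\le-e^{h(x)}$. Integrating the SPDE, we find

$$
\sqrt\beta\int_{x_1}^{x_2}\kappa^{3/2}\,dw=h'(x_1)-h'(x_2)+\int_{x_1}^{x_2}\kappa^2h\ge2e^{h(x)}. \tag{10}
$$

For $k\ge2$ put

$$
I_k(x)=[x-2^{-k},x+2^{-k}],\qquad\omega_k(x)=4^{-k}\int_{I_k(x)}\kappa^3,\qquad p_k(x)=\mathbb P(2^k\le e^{h(x)}<2^{k+1}).
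$$

On $I_k(x)$, the stochastic integral in (10) is an increment of a time-changed Brownian motion of total variance $\beta4^k\omega_k(x)$. The range of this motion exceeds $2^k$ with probability at most $C\min\{1,\omega_k^4\}$. By the Cauchy–Schwarz inequality, for every $k_0\ge2$,

$$
PW(u)\le1+8^{k_0}+C\sum_{k\ge k_0}8^k\int p_k^{1/2}\min\{1,\omega_k^2\}\,dx. \tag{11}
$$

Split the integrals defining $\omega_k$ and $v=\beta\int G(\cdot,y)^2\kappa^3(y)\,dy$ into their parts over $\Sigma$ and over its complement. Write these as $\omega_k=\omega_k^{\rm s}+\omega_k^{\rm r}$ and $v=v^{\rm s}+v^{\rm r}$. Then

$$
\min\{1,\omega_k^2\}\le2\min\{1,(\omega_k^{\rm s})^2\}+2\min\{1,\omega_k^{\rm r}\}.
$$

*Step 2: noise on the old spikes.* Every centred Gaussian density is at most $1/s$ at a point $s>0$. Hence $p_k\le1/k$, whatever the variance.

For a dyadic interval $Q$ put $\omega_Q=|Q|^2\int_{Q\cap\Sigma}\kappa^3$. Covering $I_k(x)$ by three dyadic intervals gives

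$$
\sum_k8^k\int\min\{1,(\omega^{\rm s}_k)^2\}\le9\sum_Q\frac{\min\{1,\omega_Q^2\}}{|Q|^2}=9\int_\Sigma\kappa^3(y)\sum_{Q\ni y}\min\{\omega_Q,\omega_Q^{-1}\}\,dy .
$$

The last sum is bounded, because $\omega_Q$ decreases by a factor of at least four from parent to child. So $\omega^{\rm s}$ contributes at most $Ck_0^{-1/2}W(u)$ to (11).

*Step 3: noise away from the old spikes.* By (9) we have $v^{\rm r}\le15\beta$. Use the Gaussian tail where $v^{\rm s}\le1$ and the fourth moment elsewhere. This gives

$$
p_k^{1/2}\le e^{-ck^2}+Ck^{-2}v^{\rm s}.
$$

The first term contributes a constant to (11).

For the second term, fix $y$, and let $g=G(\cdot,y)$ and $\ell=2^{-k}$. If $g(x)\ge2\ell$, then $g\ge g(x)/2$ on $I_k(x)$. Otherwise $g<3\ell$ on $I_k(x)$. In both cases,

$$
g(x)^2\le4\min_{I_k(x)}g^2+2\ell\int_{I_k(x)\cap\{g<3\ell\}}g'^2 .
$$

Fubini's theorem and (9) now yield

$$
8^k\int\min\{1,\omega_k^{\rm r}\}\,g^2\,dx\le8\int_{\Sigma^c}\kappa^3g^2+\frac4\ell\int_{\{g<3\ell\}}g'^2\le120+12 .
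$$

Integrating over $y\in\Sigma$ against $\beta\kappa^3(y)$, we get $8^k\int\min\{1,\omega^{\rm r}_k\}v^{\rm s}\le CW(u)$. Altogether,

$$
PW\le C+8^{k_0}+Ck_0^{-1/2}W .
$$

A large $k_0$ gives the drift inequality.

*Step 4: control of $V$.* Suppose that $\int\kappa^2\ge1$. Then $r\le2$, because $z(x)^2\le2\min z^2+2\int z'^2$. So $v\le CW(u)$, and Jensen's inequality gives $\mathbb EM(h)+\mathbb E\|h\|_2^2\le CW(u)$.

Suppose instead that $\int\kappa^2<1$. Then $r\ge1$, so $\kappa\le15$ outside $\Sigma$ and $\int\kappa^3\le CW(u)$. By $|g'|\le1$ and (3), $\operatorname{osc}h$ is $CW(u)^{1/2}$-subgaussian.

In both cases $PV\le CW$, and hence $P^3V\le CW$. ∎

### 3.2. Dimension two

Now $\nu=1$. Throughout this subsection $z$ denotes a function $G\kappa f$ with $\|f\|_2\le1$. Since $\mathcal E(z)=\int\kappa fz$, we have

$$
\mathcal E(z)\le1,\qquad\|\kappa^{-1}\Delta z\|_2\le2. \tag{12}
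$$

Both bounds are preserved when $z(x)$ and $\kappa(x)$ are replaced by $z(sx)$ and $s\kappa(sx)$. We also use a consequence of Trudinger's inequality. For $\phi\in H^1$, $j\ge1$ and any square $B$ of side at least $2^{-j-1}$,

$$
\langle|\phi-\bar\phi|^2\rangle_B\le Cj\|\nabla\phi\|_2^2. \tag{13}
$$

Let $\mathcal D_j$, $j\ge3$, be the set of dyadic squares of side $2^{-j}$. Write $2Q$ and $3Q$ for the concentric dilates of $Q$. Call $Q\in\mathcal D_j$ *regular* for $u$ if

$$
\operatorname{osc}_{3Q}u\le1\qquad\text{or}\qquad\langle e^{60|u|}\rangle_{3Q}\le2^j. \tag{14}
$$

Let $N_j(u)$ be the number of irregular squares in $\mathcal D_j$, and put

$$
W(u)=1+\sum_{j\ge3}64^jN_j(u).
$$

The second alternative in (14) shows that $W$ is bounded on bounded sets.

*Step 1: the next layer on a regular square.* Let $Q\in\mathcal D_j$ be regular for $u$. Call it *screened* if $\operatorname{osc}_{3Q}u\le1$ and $\kappa\ge2^{j+1}$ on $3Q$.

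If $Q$ is screened and $x\in2Q$, rescale the disc of radius $1/\kappa(x)$ about $x$ to the unit disc. There (12) bounds $z$ and $\Delta z$ in $L^2$. The interior estimate gives

$$
|z|\le C\quad\text{on }2Q. \tag{15}
$$

If $Q$ is not screened, then $\langle\kappa^4\rangle_{3Q}\le C2^{4j}$. After rescaling $Q$ to unit size, (12) bounds $\nabla z$ in $L^2(3Q)$ and $\Delta z$ in $L^{4/3}(3Q)$. The interior estimate and the embedding $W^{2,4/3}\subset C^{1/2}$ give

$$
|z(x)-z(x')|\le C(2^j|x-x'|)^{1/2}\quad\text{for }x,x'\in2Q. \tag{16}
$$

In the next two steps $j$ is large, $Q\in\mathcal D_j$, and $p_Q$ is the probability that $Q$ is irregular for $h$.

*Step 2: a regular ancestor.* Let $m_j=\lceil2\log_2j\rceil$, and suppose that the ancestor of $Q$ in $\mathcal D_{j-m_j}$ is regular for $u$. Its double contains $3Q$.

If the ancestor is screened, then $v\le C$ on $3Q$, so $\mathbb E\langle e^{60|h|}\rangle_{3Q}^9\le C$. If it is not screened, then (16) and (3) show that $\operatorname{osc}_{3Q}h$ is $(C/j)$-subgaussian. In both cases

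$$
p_Q\le C2^{-9j}. \tag{17}
$$

*Step 3: regular subsquares.* Suppose that the $36$ squares $Q'\in\mathcal D_{j+1}$ in $3Q$ are all regular for $u$. We claim that

$$
p_Q\le C\exp(-cj^{1/20}). \tag{18}
$$

First assume that $\bar\tau\le j^{3/2}$. By (2), (12) and (13), $\operatorname{Var}\langle h\rangle_{Q'}\le Cj^{3/2}$. By Step 1, $h-\langle h\rangle_{Q'}$ has bounded variance on $Q'$. So each of the variables

$$
e^{60|\langle h\rangle_{Q'}|}\qquad\text{and}\qquad\big\langle e^{60|h-\langle h\rangle_{Q'}|}\big\rangle_{Q'}
$$

exceeds $2^{j/2}$ with probability at most $Ce^{-c\sqrt j}$. This proves (18) in the first case.

Now assume that $\bar\tau>j^{3/2}$. The function $\phi=\tau/\bar\tau$ has mean one, and $\mathcal E(\phi)\le j^{-3/2}$. By (13),

$$
\langle(1-\phi)^2\rangle_B\le Cj^{-1/2}\quad\text{for all squares }B\text{ of side at least }2^{-j-1}. \tag{19}
$$

A screened $Q'$ would give $\mathcal E(\phi)\ge\int_{Q'}\kappa^2\phi^2\ge c$, which is impossible for large $j$. So (16) holds on every $Q'$, and hence on $3Q$.

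Let $\psi$ be supported in $3Q$, with mean zero and $|\psi|\le4^j$. Its potential $\Psi=(-\Delta)^{-1}\psi$ satisfies

$$
|\Psi|\le C,\qquad|\nabla\Psi(x)|\le C2^j(1+2^j\operatorname{dist}(x,Q))^{-2}.
$$

Summing (19) over dyadic annuli gives $\|(1-\phi)\nabla\Psi\|_2\le Cj^{-1/4}$. By (12),

$$
\Big|\int z\psi\Big|=\Big|-\int(\Delta z)\Psi\phi+\int\nabla z\cdot\nabla\big(\Psi(1-\phi)\big)\Big|\le C\mathcal E(\phi)^{1/2}+\|(1-\phi)\nabla\Psi\|_2\le Cj^{-1/4}.
$$

Thus the average of $|z-\langle z\rangle_{3Q}|$ over $3Q$ is at most $Cj^{-1/4}$. Rescale $3Q$ to unit size and interpolate with (16). This gives first $\operatorname{osc}z\le Cj^{-1/20}$ and then $[z]_{1/4}\le Cj^{-1/40}$. By (3), $\operatorname{osc}_{3Q}h$ is $Cj^{-1/40}$-subgaussian, and (18) follows.

*Step 4: summation.* The hypothesis of Step 3 fails for at most $9N_{j+1}(u)$ squares. That of Step 2 fails for $4^{m_j}N_{j-m_j}(u)$ squares. Therefore

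$$
\mathbb EN_j(h)\le9N_{j+1}(u)+C4^{m_j}e^{-cj^{1/20}}N_{j-m_j}(u)+C2^{-7j}.
$$

Use this for $j\ge j_0$, and use $N_j\le4^j$ for $j<j_0$. We obtain

$$
PW\le\Big(\frac9{64}+C\sum_{j\ge j_0}256^{m_j}e^{-cj^{1/20}}\Big)W+C\,256^{j_0}.
$$

Since $256^{m_j}$ grows polynomially in $j$, a large $j_0$ gives the drift inequality.

*Step 5: control of $V$.* Let $j\ge3$ be the least integer with $64^j>W(u)$. Then every square in $\mathcal D_j$ is regular. If all of them satisfy the first alternative in (14), then $\operatorname{osc}u\le C2^j$.

Otherwise some squares satisfy the second alternative, and each of these contains a point where $|u|\le j$. Join any other square to a nearest one of these by a shortest chain of adjacent squares. This shows that $|u|\le C2^j$ on all the other squares, so $M(u)\le C2^j$.

Hence $X\le CW^{1/6}$. By (4) we have $V\le CW$, and so $P^3V\le CW$. ∎

### 3.3. Dimension three

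Now $\nu=1/2$. By (4) it suffices to prove that $P^3X^2\le C$.

*Step 1: a damped field.* Let $G^+=(\kappa^2+1-\Delta)^{-1}$ and $b=\sqrt\beta\,G^+\kappa^{1/2}w$. We claim that, uniformly in $u$,

$$
\mathbb E\int e^{p|b|}\le C_p\qquad\text{for every }p>0. \tag{20}
$$

We have $G^+(x,y)\le C/|x-y|$. Put $\tau^+=G^+1\le1$ and $\rho=(\kappa^2+1)\tau^+$. Then $\rho$ is a probability density and $\Delta\tau^+=\rho-1$. Extend these functions periodically, and let $\rho^*\ge1$ be the Hardy–Littlewood maximal function of $\rho$. Fix $x$, and put $t=\tau^+(x)$ and $r_0=(t/\rho^*(x))^{1/2}$.

Let $r\le r_0$. On the ball $B(x,2r)$ write $\tau^+=H+U_1-U_\rho$. Here $H\ge0$ is harmonic, and $U_1,U_\rho\ge0$ are the Dirichlet potentials of $1$ and $\rho$.

Since $U_1\le2r^2/3\le2t/3$, we have $H(x)\ge t/3$. Harnack's inequality gives $H\ge2c_0t$ on $B(x,r)$, with an absolute constant $c_0>0$. Also $\int U_\rho=\int\rho U_1\le Cr^5\rho^*(x)$. By Markov's inequality,

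$$
|\{y\in B(x,r):\tau^+(y)<c_0t\}|\le Cr^3(r/r_0)^2. \tag{21}
$$

Let $F=\{y\in B(x,r_0):\tau^+(y)\ge c_0t\}$. On $F$ we have $\kappa\le C(\rho/t)^{1/2}$. Summing over dyadic annuli, we get

$$
\int_FG^+(x,y)^2\kappa(y)\,dy\le Cr_0(\rho^*(x)/t)^{1/2}=C .
$$

Next, $\int_{F^c}G^+(x,y)^3\,dy\le C(1+\ln\rho^*(x))$. Indeed, the three ranges of $|x-y|$ contribute as follows:

- The range $|x-y|<r_0$ contributes at most $C$, by (21).
- The range $r_0\le|x-y|\le\sqrt t$ contributes at most $C\ln\rho^*(x)$.
- The range $|x-y|>\sqrt t$ contributes at most $Ct^{-1}\int G^+(x,y)\,dy=C$.

Since $\int G^+(x,y)\kappa^2(y)\,dy\le1$, the Cauchy–Schwarz inequality on $F^c$ now gives

$$
\operatorname{Var}b(x)\le C(1+\ln\rho^*(x))^{1/2}.
$$

Hence $\mathbb Ee^{p|b(x)|}\le C_p\rho^*(x)^{1/2}$. The weak-type maximal inequality proves (20).

*Step 2: the remaining mode.* Put $R=2e^{M(b)}$. By (20), every moment of $R$ is bounded uniformly in $u$. The resolvent identity gives $h=b+Gb$. With $q=(-\Delta)^{-1}(b-\bar b)$ we have $G(b-\bar b)=q-G(\kappa^2q)$, and this function is bounded by $2\|q\|_\infty\le C\|b\|_2$. Taking $\xi=\bar b$, we obtain

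$$
h=\xi\tau_u+b',\qquad|\xi|+M(b')\le C\ln R. \tag{22}
$$

The kernel $G_0$ of $(-\Delta)^{-1}$ is integrable and bounded below, and $\tau-\bar\tau=-G_0*(\kappa^2\tau)$. By (2),

$$
\tau\le\bar\tau+C,\qquad\|\tau-\bar\tau\|_1\le C. \tag{23}
$$

Call a function *high* if it is nonnegative on at least half of the torus, and *low* otherwise. If $u$ is high, then Poincaré's inequality, (2) and (23) give $\tau_u\le C$.

If $h$ is low and $\xi>0$, then $\xi\tau_u\le|b'|$ on half of the torus. By (23) we then have $\xi\tau_u\le C\ln R$ everywhere, so this term can be absorbed into $b'$. Consequently every low $h$ has the form

$$
h=b''-s\tau_u,\qquad s\ge0,\qquad s+M(b'')\le C\ln R. \tag{24}
$$

*Step 3: three layers.* Let $h_1,h_2,h_3$ be the layers that follow an arbitrary state. Let $R_1,R_2,R_3$ be the corresponding variables. If $h_2$ is high, then (22) gives $X(h_3)\le C\ln R_3$.

Suppose that $h_2$ is low, and write $R=R_1R_2$ and $\tau=\tau_{h_1}$. By (24), $h_2=b''-s\tau$. Put

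$$
K=e^{-s\min\tau},\qquad I=\int e^{-s(\tau-\min\tau)},\qquad\gamma=e^{h_2}/K .
$$

Then $\|\gamma\|_{60}\le R^C$ and $\|\gamma\|_2\ge I/R^C$. By Lemma 2.1 and (3), $\operatorname{osc}h_3$ is $R^CK^{1/2}I^{-8}$-subgaussian, conditionally on the first two steps.

We claim that $K^{1/2}I^{-8}\le R^C$. Let $c_1>0$ be a small constant. There are three cases.

1. If $h_1$ is high, then $\tau\le C$, so $I\ge R^{-C}$.
2. Suppose that $\|e^{h_1}\|_4\le c_1$. Since $G_0\in L^2$, we have $\operatorname{osc}\tau\le C\|e^{2h_1}\tau\|_2\le Cc_1^2\max\tau$. For small $c_1$ this gives $\operatorname{osc}\tau\le\frac1{16}\min\tau$, so $I\ge K^{1/16}$.
3. Suppose that $h_1$ is low and $\|e^{h_1}\|_4>c_1$. By (24), $\|e^{h_1}\|_{60}\le R^C$, and interpolation gives $\|e^{h_1}\|_2\ge R^{-C}$. Lemma 2.1 then gives $[\tau]_{1/4}\le R^C$. So $s(\tau-\min\tau)\le1$ on a ball of radius $R^{-C}$, and $I\ge R^{-C}$.

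This proves the claim. Taking expectations, we get $\mathbb EX(h_3)^2\le C$. The proof of Lemma 3.1 is complete. ∎

## 4. Convergence analysis

In the three lemmas of this section, $(u_n)_{n\ge0}$ denotes a chain with kernel $P$ started from $u_0=u$. For $0<\varepsilon<1$, let $B_\varepsilon=\{u:\|u\|_\infty\le\varepsilon/2\}$.

**Lemma 4.1.** *Let $\eta$ be the first time at which two independent chains, started from $u$ and $\tilde u$, are both in $B_\varepsilon$. Then $\mathbb P(\eta>n)\le C(W(u)+W(\tilde u))\theta^n$, where $C$ and $\theta$ also depend on $\varepsilon$.*

*Proof.* We first show that $P^3(u,B_\varepsilon)$ is bounded below by a positive constant on each set $\{X\le R\}$. Below, $R'$ depends only on $R$, $d$ and $\beta$.

- Let $M(u)\le R$. By Lemma 2.2(i), $h$ lies in a fixed compact subset of $\mathcal C$ with probability at least $1/2$. Cover this set by $N$ translates of $B_\varepsilon$. Anderson's inequality gives $P(u,B_\varepsilon)\ge1/(2N)$.
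- Let $\operatorname{osc}u\le R$ and $\bar u\ge0$. By Lemma 2.2(iii), $M(h)\le R'$ with probability at least $1/2$.
- Let $\operatorname{osc}u\le R$ and $\bar u<0$. By Lemma 2.2(ii) and symmetry, the event $\{\operatorname{osc}h\le R',\ \bar h\ge0\}$ has probability at least $1/4$.

So $B_\varepsilon$ is reached within three steps with probability bounded below. By the first case, the chain then stays there until the third step with probability bounded below.

Let $\hat P$ be the six-step kernel of the pair, and put $\hat W(u,\tilde u)=W(u)+W(\tilde u)$. Lemma 3.1 gives $\hat P\hat W\le\frac12\hat W+C_0$. Together with the above, it also gives $\hat P(\cdot,B_\varepsilon^2)\ge c_0>0$ on $\{\hat W\le4C_0\}$. The function $U=\hat W+2C_0/c_0$ therefore satisfies

$$
\hat P\big(U1_{(B_\varepsilon^2)^c}\big)\le U-\hat W/4\le\theta U .
$$

Iterating this inequality proves the lemma. ∎

**Lemma 4.2.** *For all $u,\tilde u\in\mathcal C$ and $n\ge0$,*

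$$
\mathsf d\big(P^n(u,\cdot),P^n(\tilde u,\cdot)\big)\le C\big(W(u)+W(\tilde u)\big)\theta^n .
$$

*Proof.* First let $u,\tilde u\in B_\varepsilon$. Put $\delta_0=\varepsilon$ and $\delta_{n+1}=\delta_n^{a(u_n)}$. Let $\sigma$ be the first $n$ with $\|u_n-\tilde u_n\|_{30}>\delta_n$.

Before time $\sigma$, move the pair by an optimal coupling for the cost in Lemma 2.3, with $\delta=\delta_n$. The thresholds take countably many values, so these couplings can be chosen measurably [17, Corollary 5.22]. From time $\sigma$ on, move the chains independently. Each coordinate is then a $P$-chain for the joint filtration.

Given the past, $\bar u_n$ is a nondegenerate centred Gaussian variable. So the factors $a(u_n)$, $n\ge1$, are independent and take each of their two values with probability $1/2$. Since $\frac12(\frac{64}{65}+\frac{256}{255})<1$, the variables $L_n=\ln(1/\delta_n)$ satisfy $\mathbb EL_n^{-1}\le C\theta^n/L_0$.

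Let $Y_n=1+X(u_n)+X(\tilde u_n)$. By (8), $\mathbb EY_n\le C$. Lemma 2.3 and the Cauchy–Schwarz inequality give

$$
\mathbb P(\sigma=n+1)\le\mathbb E\min\{1,e^{CY_n-L_n/256}\}\le C\,\mathbb E(Y_n/L_n)^{1/2}\le CL_0^{-1/2}\theta^n .
$$

These constants do not depend on $\varepsilon$. Fix $\varepsilon$ so small that $\mathbb P(\sigma<\infty)\le1/4$.

Let $\varrho\ge\sigma\ge1$ be the first time, from $\sigma$ on, at which both chains are in $B_\varepsilon$. By Lemma 4.1 and (8),

$$
\mathbb P(\sigma=n,\ \varrho-\sigma>k)\le C\min\{\theta^n,\theta^k\}.
$$

Hence $\mathbb P(\sigma<\infty,\ \varrho>n)\le C\theta^n$. For all sufficiently small $\lambda>0$ we therefore have $\mathbb E[e^{\lambda\varrho};\sigma<\infty]\le1/2$, uniformly in $u,\tilde u\in B_\varepsilon$.

Let $D_n$ be the supremum of $\mathsf d(P^n(u,\cdot),P^n(\tilde u,\cdot))$ over $u,\tilde u\in B_\varepsilon$. Let $f$ be a test function for $\mathsf d$. The strong Markov property at $\varrho$ gives

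$$
|P^nf(u)-P^nf(\tilde u)|\le\mathbb E\delta_n+2\,\mathbb P(\sigma\le n<\varrho)+\mathbb E[D_{n-\varrho};\varrho\le n].
$$

Since $\delta_n\le L_n^{-1}$, for small $\lambda$ we obtain

$$
e^{\lambda n}D_n\le C+\tfrac12\max_{k<n}e^{\lambda k}D_k .
$$

By induction, $D_n\le Ce^{-\lambda n}$. For general starting points, run the two chains independently until time $\eta$ and use Lemma 4.1. ∎

We next need an elementary fact about towers. If $\alpha>0$ and $t_{k+1}=e^{\alpha t_k}\to\infty$, then

$$
\log^*t_k=k+O(1). \tag{25}
$$

Indeed, $s_k=\alpha t_k$ eventually satisfies both $2s_{k+1}\le e^{2s_k}$ and $s_{k+1}/2\ge e^{s_k/2}$.

**Lemma 4.3.** *Let $t_0=1$ and $t_{k+1}=e^{C_1t_k}$, where $C_1=C_1(d,\beta)$ is large. For every $u\in\mathcal C$ there is $C_u$ such that, for all $n\ge1$, $k\ge0$ and $t\ge1$,*

$$
\mathbb P(|\bar u_n|>t_k)\le C_u2^{-k}\sum_{i\ge(k-n)_+}\frac{2^i}{t_i},\qquad\mathbb P(\|u_n\|_{C^{1/5}}>t)\le C_u2^{-\log^*t}.
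$$

*Proof.* Put $q_n(t)=\mathbb P(|\bar u_n|>t)$. Suppose that $X(u_n)\le t$ and $\bar u_n\ge-t$. Then Lemma 2.2(i) or (iv) bounds the conditional standard deviation of $\bar u_{n+1}$ by $e^{Ct}$.

By symmetry, $\mathbb P(\bar u_n<-t)=q_n(t)/2$. By (8), $\mathbb P(X(u_n)>t)\le C_u/t$. Hence

$$
q_{n+1}(t_{k+1})\le\tfrac12q_n(t_k)+C_u/t_k .
$$

Iterate this until $k=0$ or $n=1$, and use $q_1(t)\le C_u/t$. This gives the first estimate.

By (4) and Lemma 2.2(i),

$$
\mathbb P(\|u_{n+1}\|_{C^{1/5}}>e^{17t})\le q_n(t)+C_u/t .
$$

For $n\ge2$ the second estimate now follows from the first and (25). For $n=1$ it follows directly from Lemma 2.2(i). ∎

**Theorem 4.4.** *Let $d\in\{1,2,3\}$ and $\beta>0$. The chain (1) has a unique invariant probability measure $\pi$ on $C(\mathbb T^d)$, and the following statements hold.*

(a) *For every $u\in\mathcal C$, the laws $P^n(u,\cdot)$ converge weakly to $\pi$ on $\mathcal C$, and*
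$$
\mathsf d(P^n(u,\cdot),\pi)\le CW(u)\theta^n .
$$
*The bound is uniform on bounded sets of initial fields. For $d=3$ it is uniform over all initial fields.*

(b) *The measure $\pi$ has full support and $\int\|u-\bar u\|_2^2\,d\pi<\infty$. For all $t\ge1$,*
$$
c\,2^{-\log^*t}\le\pi(\max u<-t)\le\pi(\|u\|_{C^{1/5}}>t)\le C\,2^{-\log^*t}.
$$

(c) *For every $\kappa_0>0$ there are $c',C'>0$ such that $c'2^{-J}\le\mathsf d(\mu_J,\pi)\le C'\theta^J$ for all $J\ge0$.*

*Proof.* (a) By Lemma 4.2 and (8),

$$
\mathsf d(P^n(u,\cdot),P^{n+m}(u,\cdot))\le CW(u)\theta^n\qquad\text{for all }m .
$$

By Lemma 4.3, the sequence $P^n(u,\cdot)$ is tight on $\mathcal C$. The test functions of $\mathsf d$ are continuous on $\mathcal C$ and determine its Borel probability measures. So the sequence has a single weak limit $\pi$, and the stated bound holds.

By Lemma 4.2, this limit does not depend on $u$. It is invariant by Remark 1. If $\pi'$ is any invariant probability measure, then $\pi'f=\pi'(P^nf)\to\pi f$ for bounded continuous $f$, by dominated convergence. Hence $\pi'=\pi$.

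(b) The range of $A_u$ contains $C^2(\mathbb T^d)$. So every $P(u,\cdot)$ has full support, and so does $\pi=\pi P$. The moment bound and the upper tail bound follow from (8) and Lemma 4.3 by lower semicontinuity.

For the lower bound, let $F(s)=\{u:\bar u\le-s,\ \operatorname{osc}u\le1\}$. For $u\in F(s)$, Lemma 2.2(ii) gives $\mathbb P(\operatorname{osc}h>1)\le Ce^{-s/2}$. By Lemma 2.2(iv), the standard deviation of $\bar h$ is at least $ce^{s/2}$. Invariance therefore yields

$$
\pi\big(F(e^{s/4})\big)\ge\big(\tfrac12-Ce^{-s/4}\big)\,\pi(F(s)).
$$

Take $s_0$ large and put $s_{k+1}=e^{s_k/4}$. Full support gives $\pi(F(s_0))>0$, and $\sum_ke^{-s_k/4}<\infty$. Hence $\pi(F(s_k))\ge c2^{-k}$. The lower bound follows from (25).

(c) The upper bound is part (a). For the lower bound, use the test function $f(u)=\min\{1,(|\bar u|-t_k)_+\}$ with $k=J+1+k_1$. By (b) and (25), $\pi f\ge c2^{-k}$. By Lemma 4.3,

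$$
\mu_Jf\le C_{\ln\kappa_0}2^{-k}\sum_{i\ge k_1}\frac{2^i}{t_i}.
$$

For a large $k_1$, independent of $J$, this is at most $\frac c22^{-k}$. Hence $\mathsf d(\mu_J,\pi)\ge c'2^{-J}$. ∎

**Remark 2.** By (b), no fixed iterate of $t\mapsto\ln(1+t)$, applied to $\|u_J\|_2$, has expectations bounded in $J$. The growing number of logarithms in the tightness estimates of [4] thus reflects a property of the model.

## 5. Bayesian inversion

We use the measurement model of [4]. Let $\mathbf y=\mathbf Hu+\mathbf e$, where $\mathbf H:L^2(\mathbb T^d)\to\mathbb R^m$ is bounded and linear, and $\mathbf e\sim N(0,\mathbf E)$ with $\mathbf E$ positive definite. Put

$$
\Phi(u)=\tfrac12|\mathbf E^{-1/2}(\mathbf y-\mathbf Hu)|^2 .
$$

The posteriors $\mu_J^{\mathbf y}$ and $\pi^{\mathbf y}$ have densities proportional to $e^{-\Phi}$ with respect to $\mu_J$ and $\pi$. The reconstructions reported in [4] are posterior means. These converge even though $\pi$ has no moments.

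**Corollary.** *Let $d\le3$ and $\beta,\kappa_0>0$, and let $\theta$ be as in Theorem 4.4. For every $\mathbf y$ there is $C'$, independent of $J$, such that $\mathsf d(\mu_J^{\mathbf y},\pi^{\mathbf y})\le C'\theta^J$. If $\mathbf H1\neq0$, then the posterior means exist and*

$$
\Big\|\int u\,d\mu_J^{\mathbf y}-\int u\,d\pi^{\mathbf y}\Big\|_2\le C'\theta^{J/2}.
$$

*If $\mathbf H1=0$, then $\pi^{\mathbf y}$ has no mean.*

*Proof.* The function $e^{-\Phi}$ is positive, bounded and Lipschitz on $L^2$. So the normalizing constants converge to a positive limit at the rate $\theta^J$, and the first claim follows from Theorem 4.4.

Suppose that $\mathbf H1\ne0$. Then $\|u\|_2\le C'(1+|\mathbf y-\mathbf Hu|+\|u-\bar u\|_2)$. Hence the $L^2$-valued map $u\mapsto ue^{-\Phi(u)}$ and its derivative are both bounded by $C'(1+\|u-\bar u\|_2)$.

For $T\ge1$, multiply this map by the cutoff $\min\{1,(2-\|u-\bar u\|_2/T)_+\}$. The product is bounded and Lipschitz, with constants $C'T$. By (8) and Theorem 4.4(b), the cutoff changes the integrals under $\mu_J$ and $\pi$ by at most $C'/T$. So the two integrals of $ue^{-\Phi(u)}$ differ by at most $C'(T\theta^J+1/T)$. Now take $T=\theta^{-J/2}$.

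If $\mathbf H1=0$, then $\Phi$ is bounded on the sets $F(s_k)$, uniformly in $k$. So $\pi^{\mathbf y}(F(s_k))\ge c'2^{-k}$. Since $2^{-k}s_k\to\infty$, the variable $|\bar u|$ is not integrable under $\pi^{\mathbf y}$. ∎

## 6. Conclusion

The second-order multi-layered Gaussian prior with the exponential link has an infinite-depth limit on $\mathbb T^d$, for $d\le3$ and any common amplitude. The limit does not depend on the initial length-scale, and it is approached at an exponential rate. Its tails come from runs of nearly constant negative layers, each of which continues with probability close to one half. Measurements that see the constant mode control these runs well enough for the posterior means to converge.

We have not identified the optimal rate $\theta\in[1/2,1)$, and our constants are not explicit in $\beta$. Other orders of the operator, and Galerkin convergence uniformly in the depth, are not treated here.
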